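# Intersections of graphical and recursive models for contingency tables

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study strictly positive contingency tables with hierarchical log linear restrictions, not involving main effects, in each of a nested sequence of marginal tables. This covers the intersection of any graphical model with any recursive model. We extend the notion of a reducible zero-pattern to all such systems of restrictions and prove a dichotomy. A reducible system defines one of Goodman's path models, which is a chain graph model if the restrictions are conditional independencies. Any other system defines a model that is singular at every distribution of complete independence. We also determine when the model is log linear, when it is recursive in the given order, and when two systems with the same order define the same smooth model. The equivalence theorem of Wermuth and Lauritzen follows in a stronger form. The criteria do not depend on the numbers of categories and can be checked in polynomial time.

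*Some key words*: Chain graph; Collapsibility; Conditional independence; Log linear model; Marginal model; Recursive model; Reducible zero-pattern; Singularity.

## 1. INTRODUCTION

A set $I$ of pairs $(i,j)$, $1\le i<j\le t$, specifies two models for $t$ qualitative variables. The graphical model makes each listed pair conditionally independent given all other variables. The recursive model conditions only on the other variables numbered above $i$. Wermuth & Lauritzen (1983, Proposition 5) proved that the two models coincide exactly when $I$ is reducible, that is, when $(i,j)\in I$ and $h<i$ imply $(h,i)\in I$ or $(h,j)\in I$.

This theorem has been extended in several ways. Asmussen & Edwards (1983) determined when a path model of Goodman (1973) is a hierarchical log linear model. Markov equivalence was characterized for directed acyclic graphs by Verma & Pearl (1990), for chain graphs by Frydenberg (1990) and Andersson, Madigan & Perlman (1997), and for regression graphs by Wermuth & Sadeghi (2012). For wider classes of graphs see Sadeghi (2011) and Meek & Sadeghi (2026). Geometric and algebraic forms of the theorem are due to Geiger et al. (2001) and Duarte & Solus (2023).

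These results compare models that are already given by a graph or a factorization. If a graphical and a recursive hypothesis are imposed together, there need be no such description, and the joint hypothesis need not be a smooth family. The difficulty is familiar from marginal log linear models. Bergsma & Rudas (2002) showed that a parameterization which takes the same interaction from two margins is not smooth. This does not settle whether the model is smooth, because one of the two restrictions may be redundant. Rudas, Bergsma & Németh (2010), Forcina (2012) and Evans (2015) gave sufficient conditions for smoothness, and Drton (2009a) exhibited singular models. Boege et al. (2023) studied a related intersection problem for normal distributions.

We give a necessary and sufficient condition for all hierarchical restrictions on interactions in nested margins of a positive table. Different pairs, or larger sets, may be restricted in different margins, and the same set may be restricted several times. From the restrictions we compute, for each variable $h$, a set $A_h$ of variables that can influence it. The model is smooth if and only if no subset of any $A_h$ is restricted both before and after the table is summed over $h$. In that case it is a path model, which we construct.

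Even for a single list $I$ this strengthens the theorem of Wermuth and Lauritzen. If $I$ is not reducible, then the two models not only differ but have a singular intersection.

We first illustrate the problem with three variables and then set up the parameters for $t$ variables. Systems of restrictions are introduced in §4. The main results are in §5 and examples are in §6. The longer proofs are given in the Appendix.

## 2. THE THREE-DIMENSIONAL TABLE

Let three variables take the values $\pm1$. Under the graphical restriction $2\perp\!\!\!\perp3\mid1$, the log probability is $x_1(a+bx_2+cx_3)$ plus a constant and main effects of variables 2 and 3. After summing over variable 1, the interaction of variables 2 and 3 is

$$\frac14\log\frac{\cosh 2a+\cosh 2(b+c)}{\cosh 2a+\cosh 2(b-c)} .$$

The recursive restriction $2\perp\!\!\!\perp3$ therefore holds as well if and only if $bc=0$, as is well known. The joint hypothesis is a union of two hyperplanes in a five-dimensional space, and it is singular where they meet.

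If $b=0$ is itself among the restrictions, then summing over variable 1 creates no interaction and the marginal restriction is redundant. We shall show that every singularity in nested margins has this source: a summation can create an interaction that is required to vanish both before and after it.

## 3. THE $t$-DIMENSIONAL TABLE

### 3·1. *Notation*

Variable $i$ has categories $x_i=1,\dots,L_i$, where $L_i\ge2$. All distributions are strictly positive. Put $V_r=\{r,\dots,t\}$ and let $p_r$ be the marginal distribution of $V_r$. We call this margin *stage* $r$, so that stage 1 is the full table.

For a nonempty set $T$ of variables, let $E_T$ be the space of functions of $x_T$ that sum to zero over each argument. Every function $f$ on the table is uniquely a constant plus a sum of components $[f]_T\in E_T$. The log linear interactions at stage $r$ are

$$\lambda_T^{(r)}=[\log p_r]_T\qquad(T\subseteq V_r).$$

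A model $M$ is *smooth* if it is a submanifold of the probability simplex. Its tangent cone at $p$ is the set of limits of $c_n(p^n-p)$, where $c_n>0$, $p^n\in M$ and $p^n\to p$. We call $M$ *singular at* $p$ if this cone is not a linear space. An *independence distribution* is one under which all $t$ variables are mutually independent.

### 3·2. *Interactions in successive margins*

Take each interaction from the last stage in which it occurs, and define

$$\theta_T=\lambda_T^{(\min T)},\qquad \eta_q=\sum_{T:\ \min T=q}\theta_T,\qquad \psi_q=\log\sum_{x_q}\exp\eta_q .$$

The conditional probability of $x_q$ given $x_{q+1},\dots,x_t$ is $\exp(\eta_q-\psi_q)$. Thus the $\theta_T$ are the usual logit regression parameters. They vary freely in the spaces $E_T$ and are global analytic coordinates for the positive distributions.

Since $\log p_r=\sum_{q\ge r}(\eta_q-\psi_q)$, we have

$$\lambda_T^{(r)}=\theta_T-\sum_{r\le h<\min T}[\psi_h]_T .\tag{3·1}$$

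Identities of this kind are used by Wermuth & Lauritzen (1983, §3·3) and Evans (2015).

## 4. THE CLASS OF MODELS WITH RESTRICTIONS IN NESTED MARGINS

### 4·1. *Systems and path models*

A *system* is a sequence $(I_1,\dots,I_t)$, where $I_r$ is a list of subsets of $V_r$, each with at least two elements. A set $T$ is *restricted at stage* $r$ if $T\subseteq V_r$ and $T$ contains a member of $I_r$. The model $M$ of the system is defined by

$$\lambda_T^{(r)}=0\quad\text{whenever } T \text{ is restricted at stage } r .$$

A pair $\{i,j\}\in I_r$ expresses $i\perp\!\!\!\perp j\mid V_r\setminus\{i,j\}$. A graphical model places all its pairs at stage 1, whereas a recursive model places the pair $(i,j)$ at stage $i$. Any nested family of margins consists of sets $V_r$ after a suitable numbering of the variables.

A nonempty set is *free* if it is restricted at no stage. For a restricted set $T$, let $\rho(T)$ be the last stage at which it is restricted. Put

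$$d=\sum_{T\text{ free}}\ \prod_{i\in T}(L_i-1).$$

A *path model* (Goodman, 1973) is given by an ordered partition $B_1,\dots,B_m$ of the variables and, for each $a$, a family $\mathcal F_a$ of subsets of $B_a\cup\dots\cup B_m$ that meet $B_a$. The family contains the singletons of $B_a$ and is closed under taking subsets that still meet $B_a$. The model consists of the distributions for which

$$p(x_{B_a}\mid x_{B_{a+1}},\dots,x_{B_m})\ \propto\ \exp\sum_{T\in\mathcal F_a}c_T\qquad(a=1,\dots,m),\tag{4·1}$$

with arbitrary $c_T\in E_T$. The blocks need not follow the numbering of the variables.

If all sets are admitted in (4·1), the $c_T$ are global coordinates for the positive distributions. Hence every path model is smooth. Suppose further that a subset of $B_a\cup\dots\cup B_m$ meeting $B_a$ belongs to $\mathcal F_a$ whenever all its pairs meeting $B_a$ do. Then (4·1) is a *chain graph model* in the sense of Lauritzen & Wermuth (1989) and Frydenberg (1990). Its edges are the pairs in the families $\mathcal F_a$.

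### 4·2. *Influencing sets and reducibility*

Define the *influencing sets* $A_q\subseteq\{q+1,\dots,t\}$ successively for $q=1,\dots,t$ by the following rule.

> Variable $j>q$ belongs to $A_q$ if and only if, for every $r$ with $\{q,j\}\in I_r$, there is an $h$ with $r\le h<q$ and $q,j\in A_h$.

Thus either the pair is never restricted, or a summation can restore its association after its last restriction. For a recursive model $A_q$ is the set of parents of $q$. For a graphical model it is the set of higher neighbours of $q$ after the fill-in of Gaussian elimination; see Liu (1990).

We call the system *reducible* if there is no $h$ for which a subset of $A_h$ is restricted both at a stage $r\le h$ and at a stage $s>h$. Equivalently, there are no $r\le h<s$, $S\in I_r$ and $S'\in I_s$ with

$$S\cup S'\subseteq A_h\cap V_s .\tag{4·2}$$

### 4·3. *An enclosing smooth model*

Let $N\supseteq M$ be the model in which each restricted interaction is required to vanish only at its last stage $\rho(T)$. By (3·1), its equations are

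$$\theta_T=\sum_{\rho(T)\le h<\min T}[\psi_h]_T\qquad(T\text{ restricted}).\tag{4·3}$$

PROPOSITION 1. *For every system the following statements hold.*

(i) *The model $N$ is smooth, and the $\theta_T$ with $T$ free are global analytic coordinates identifying it with $\mathbb R^d$. On $N$, the functions $\eta_q$ and $\psi_q$ are determined by the free $\theta_T$ with $\min T\le q$.*

(ii) *On $N$, the function $\eta_q$ depends on the cell only through $(x_q,x_{A_q})$, and $\psi_q$ only through $x_{A_q}$.*

(iii) *Every independence distribution belongs to $M$, and there the tangent cone of $M$ spans the tangent space of $N$. At the uniform distribution this space is the sum of the $E_T$ with $T$ free.*

*Proof.* The right-hand side of (4·3) involves only $\eta_h$ with $h<\min T$. The equations therefore give the restricted parameters successively as analytic functions of the free ones. This proves (i).

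We prove (ii) by induction on $q$. Let $\min T=q$, $j\in T\setminus\{q\}$ and $\theta_T\ne0$ at some point of $N$. If $\{q,j\}\in I_r$, then $T$ is restricted at stage $r$. By (4·3), we have $[\psi_h]_T\neq0$ for some $h$ with $r\le\rho(T)\le h<q$. By induction $T\subseteq A_h$. Hence $j\in A_q$.

For (iii) we perturb one interaction at a time, as does Evans (2018). Let $\pi$ be an independence distribution and $T$ a free set. Let $f$ be a function of $x_T$ with zero $\pi$-mean in each argument, and put $p=\pi(1+\varepsilon f)$ for small $\varepsilon$.

If $r>\min T$, then $p_r=\pi_r$. If $r\le\min T$, then $\log p_r$ is a sum of main effects and a function of $x_T$, and no subset of $T$ is restricted at stage $r$. Thus $p\in M$. The spaces of such functions $f$ for different free $T$ are orthogonal under $\pi$, and their dimensions add to $d$. For uniform $\pi$ they are the $E_T$. □

The essential step is to decide exactly which interactions are collapsible throughout $N$. The restricted parameters are nonlinear functions of the free ones, so the contributions of different summations might conceivably cancel identically. The next result, proved in the Appendix, shows that they never do.

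PROPOSITION 2. *Let $r<s$ and let $T\subseteq V_s$ be nonempty. Then $\lambda_T^{(r)}=\lambda_T^{(s)}$ throughout $N$ if and only if there is no $h$ with $r\le h<s$ and $T\subseteq A_h$.*

## 5. THE SMOOTH MODELS AND THE INTERSECTING CLASS

Our main result is the following.

PROPOSITION 3. *For strictly positive distributions, any system as in §4·1 and any $L_1,\dots,L_t\ge2$, the following statements are equivalent:*

(i) *the system is reducible;*

(ii) *$M=N$;*

(iii) *$M$ is a path model;*

(iv) *$M$ is smooth;*

(v) *there is an independence distribution at which $M$ is not singular.*

*If they hold and the lists $I_r$ contain only pairs, then $M$ is a chain graph model.*

Every path model is the model of a system, as is seen by numbering its variables block by block. The smooth models of systems are therefore exactly the path models. In the same way, the smooth models of systems of pairs are exactly the chain graph models.

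Reducibility concerns summations between two restrictions of a set. The log linear and the recursive models are singled out by the summations before and after one restriction. Here a model is called log linear if it is defined by requiring $\log p$ to lie in some linear space containing the constants.

PROPOSITION 4. *Let $M$ be the model of any system.*

(i) *The model is log linear if and only if no $S\in I_r$ is contained in a set $A_h$ with $h<r$. It is then the hierarchical model obtained by moving all the lists to stage 1.*

(ii) *The model is recursive in the given numbering if and only if no $S\in I_r$ is contained in a set $\{h\}\cup A_h$ with $h\ge r$. The parents of $h$ are then the variables in $A_h$.*

Propositions 3 and 4 are proved in the Appendix. They lead to a general equivalence criterion, in which the union of two systems is formed stage by stage.

PROPOSITION 5. *Two systems with the same numbering define the same smooth model if and only if they have the same free sets and their union is reducible.*

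*Proof.* The model of the union is $M_1\cap M_2$. Suppose that $M_1=M_2$ is smooth. Then the free sets agree by Proposition 1(iii), and the union is reducible by Proposition 3.

Conversely, under the stated conditions the union also has the same free sets. By Proposition 3, the model $M_1\cap M_2$ contains a point for every value of the free parameters. It lies in each of the enclosing models $N_1$ and $N_2$, which contain exactly one such point. Hence $M_1\cap M_2=N_1=N_2$, and $M_1=M_2$ is smooth. □

To compare the free sets of two systems it suffices to examine the sets $S\cup\{q\}$, where $S$ is listed at stage $r$ in either system and $r\le q\le\min S$. Indeed, every restricted set contains one of these with the same least element. All our criteria can thus be checked in time polynomial in $t$ and the lengths of the lists.

We now intersect a graphical model with list $I^A$ and a recursive model with list $I^D$. Pairs are written with the smaller index first. Here $j\in A_q$ means that $(q,j)\notin I^D$ and that either $(q,j)\notin I^A$ or $q,j\in A_h$ for some $h<q$.

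PROPOSITION 6. *If some $A_h$ contains both a pair $(i,j)\in I^D$ and a pair $(k,l)\in I^A$ with $i\le k$, then the intersection of the two models is singular at every independence distribution. Otherwise it is a chain graph model. If $I^A=I^D=I$, the following statements are equivalent:*

(i) *$I$ is reducible in the sense of §1;*

(ii) *the two models coincide;*

(iii) *their intersection is smooth;*

(iv) *there is an independence distribution at which their intersection is not singular.*

*Proof.* In (4·2), the set $S'$ is listed at a stage $s>1$, so it is a pair $(i,j)\in I^D$ with $s=i$. The set $S$ does not contain $r$, so it is a pair $(k,l)\in I^A$ with $r=1$. The first two assertions now follow from Proposition 3.

If the lists agree, then $A_h=\{j>h:(h,j)\notin I\}$. Statement (i) says that no $A_h$ contains a pair from $I$. By the first part it is equivalent to (iii) and to (iv). The recursive model alone has these same influencing sets, so Proposition 4(i) shows that (i) is equivalent to (ii). □

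The equivalence of (i) and (ii) is the theorem of Wermuth and Lauritzen.

The dichotomy has a consequence for testing. Let $\nu=L_1\cdots L_t-1-d$, the number of restricted parameters when each is counted once. For a semialgebraic hypothesis on a positive multinomial distribution, the likelihood ratio statistic converges in law to the squared distance of a standard normal vector from the tangent cone, in the Fisher metric (Drton, 2009b). Our models are semialgebraic, since their equations are polynomial in the marginal probabilities.

For a reducible system the limit is therefore $\chi^2_\nu$ at every point of $M$. For any other system, the proof of Proposition 3 shows that the cone at an independence distribution is a closed null subset of a $d$-dimensional space. The limit there is $\chi^2_\nu$ plus an independent, almost surely positive term, so the nominal test rejects too often.

## 6. SOME EXAMPLES

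Table 1 applies the criteria to four variables.

Table 1. *Intersections of a graphical and a recursive model*

| $I^A$ | $I^D$ | $A_1$ | $A_2$ | $A_3$ | Intersection |
|---|---|---|---|---|---|
| 12 | 23 | 34 | 4 | 4 | Graphical and recursive |
| 12 | 34 | 34 | 34 | $\emptyset$ | Recursive, not log linear |
| 14, 23 | 34 | 23 | 34 | $\emptyset$ | Chain graph $3\to1-2\leftarrow4$ |
| 23 | 24 | 234 | 3 | 4 | Singular |
| 14, 23 | 24 | 23 | 3 | 4 | Graphical, not recursive in this numbering |

The fourth row imposes $2\perp\!\!\!\perp3\mid(1,4)$ and $2\perp\!\!\!\perp4\mid3$. No pair is restricted twice. However, the set $\{2,3,4\}$ is restricted at stages 1 and 2 and is contained in $A_1$, so the model is singular for all numbers of categories.

In the fifth row the same set is again restricted twice, but the additional restriction removes variable 4 from $A_1$ and the model is graphical. Repetition of an interaction in two margins is thus not by itself enough to cause a singularity.

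In summary, hierarchical restrictions on interactions in nested margins give either a path model or a singular model, and the influencing sets decide which. We have not determined the dimensions of the singular models. Nor do the results cover zero cells or margins that are not nested. For such margins there are smooth models of other kinds, for instance the multivariate regression chain models (Drton, 2009a).

## APPENDIX

### *Proof of Proposition 2*

We write $\theta_q$ for the main effect $\theta_{\{q\}}$, which is always free. To vary a free parameter means to move in $N$ with all other free parameters fixed.

LEMMA. *For every $q$ the following statements hold.*

(a) *At some point of $N$, the probabilities $u(x)=p(x_q=1\mid x_{A_q}=x)$ are distinct for distinct $x$.*

(b) *Let $\ell$ be a nonzero linear form on the functions of $x_{A_q}$ that vanishes on constants. Starting from some point of $N$, the value $\ell(\psi_q)$ can be changed by varying $\theta_q$.*

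*Proof.* We first show that (a) implies (b). Start from a point as in (a) and add $c\,(1_{x_q=1}-1/L_q)$ to $\theta_q$. The other terms of $\eta_q$ do not change. Apart from a constant, $\psi_q(x)$ increases by $\log\{1+zu(x)\}$, where $z=e^c-1$.

Write $\ell(f)=\sum_x\ell_xf(x)$. If $\ell(\psi_q)$ stayed fixed, expansion in $z$ would give $\sum_x\ell_xu(x)^n=0$ for all $n\ge1$. The $u(x)$ are distinct and positive, so Vandermonde's determinant gives $\ell=0$, a contradiction.

We now prove (a), assuming (b) for all smaller indices. There is nothing to prove if $A_q$ is empty. Fix configurations $x\ne x'$ of $A_q$, and extend both by the same values to the other variables above $q$. Let $D\subseteq A_q$ be the set on which they differ. For a function $f$ of $x_q,\dots,x_t$, put

$$\Delta f=f(1,x)-f(2,x)-f(1,x')+f(2,x').$$

The form $\Delta$ vanishes on $E_T$ if $T\cap D=\emptyset$. It is nonzero on $E_{\{q,j\}}$ for each $j\in D$.

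We claim that $\Delta\eta_q$ is not identically zero on $N$. If $\{q,j\}$ is free for some $j\in D$, it suffices to vary $\theta_{\{q,j\}}$. Otherwise use (4·3) to write

$$\eta_q=\sum_{T\text{ free},\ \min T=q}\theta_T+\sum_{g<q}\Pi_g\psi_g,\tag{A·1}$$

where $\Pi_gf$ is the sum of the $[f]_T$ over the restricted sets $T$ with $\min T=q$ and $\rho(T)\le g$. Let $h<q$ be the largest index for which some $j\in D$ satisfies

$$\rho(\{q,j\})\le h,\qquad q,j\in A_h .$$

Such an index exists because $D$ is a nonempty subset of $A_q$.

Let $h<g<q$. If a nonzero component $[\psi_g]_T$ of $\Pi_g\psi_g$ involved a variable $j'\in D$, we would have $q,j'\in A_g$ and $\rho(\{q,j'\})\le\rho(T)\le g$. This contradicts the choice of $h$. Hence $\Delta\Pi_g\psi_g=0$ throughout $N$.

The free terms of (A·1) and the terms with $g<h$ do not change when $\theta_h$ varies. The form $\Delta\Pi_h$ on functions of $x_{A_h}$ vanishes on constants, and it is nonzero because $\Pi_h$ fixes $E_{\{q,j\}}$. By (b) for $h$, varying $\theta_h$ can change $\Delta\eta_q$. This proves the claim.

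Finally,

$$\frac1{u(x)}-\frac1{u(x')}=\sum_{l=2}^{L_q}\left\{e^{\eta_q(l,x)-\eta_q(1,x)}-e^{\eta_q(l,x')-\eta_q(1,x')}\right\}.$$

Where $\Delta\eta_q\ne0$, the term with $l=2$ is nonzero. By varying $\theta_q$ we can multiply this term by any positive factor while keeping the others fixed. Thus $u(x)-u(x')$ is a nonzero analytic function on $N\cong\mathbb R^d$. The product of these functions over all pairs $x\ne x'$ is again nonzero, which proves (a). □

By (3·1),

$$\lambda_T^{(s)}-\lambda_T^{(r)}=\sum_{r\le h<s}[\psi_h]_T .$$

By Proposition 1(ii), the terms with $T\not\subseteq A_h$ vanish throughout $N$. This proves sufficiency.

For necessity, let $h$ be the largest index in the range with $T\subseteq A_h$, and vary $\theta_h$. The later terms remain zero and the earlier ones remain fixed. Apply part (b) of the lemma with $\ell(f)$ equal to the value of $[f]_T$ in a fixed cell. It shows that $[\psi_h]_T$ can change. The sum is therefore not identically zero. □

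### *Proof of Proposition 3*

*Equivalence of* (i) *and* (ii). We have $M=N$ exactly when $\lambda_T^{(r)}=\lambda_T^{(\rho(T))}$ throughout $N$ for every $T$ and every stage $r$ at which $T$ is restricted. By Proposition 2 this is reducibility.

*From* (iii) *to* (ii). Clearly (iii) implies (iv), and (iv) implies (v). Suppose that $M\ne N$. Then one of the equations of $M$ gives a nonzero analytic function $F$ on $N\cong\mathbb R^d$ that vanishes on $M$.

Let $\pi$ be any independence distribution. The lowest nonzero homogeneous term in the Taylor series of $F$ at $\pi$ vanishes on the tangent cone of $M$. The cone is therefore a null subset of the tangent space of $N$. By Proposition 1(iii) it spans that space, so it is not linear. Thus (v) implies (ii).

*From* (i) *and* (ii) *to* (iii). The construction is a modification of the elimination tree (Liu, 1990). Call $h$ *terminal* if $A_h$ is empty or is restricted at some stage above $h$. If $h$ is not terminal, link it to $k=\min A_h$. We then have

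$$A_h\subseteq\{k\}\cup A_k .\tag{A·2}$$

To see this, let $j\in A_h\setminus\{k\}$ and suppose that $\{k,j\}\in I_r$. Then $r\le k$, so $A_h$ is restricted at stage $r$. Since $h$ is not terminal, $r\le h$. Thus $h$ is an index of the kind required for $j\in A_k$.

Following the links leads from every variable to a terminal one. For each terminal $b$, let its block $B$ consist of $b$ and the variables leading to it. Order the blocks by their terminal elements. Then $b=\max B$, the set $A_b$ lies in later blocks, and (A·2) gives $A_h\subseteq B\cup A_b$ for all $h\in B$.

We need the following fact.

(∗) *If $T$ is restricted at stage $r$, $q=\min T\in B$ and $T\subseteq A_h$, then $h\in B$ if and only if $h\ge r$.*

Follow the links from $h$ as long as the indices stay below $q$. By (A·2), every index $g$ so reached satisfies $T\subseteq A_g$, and so $\min A_g\le q$. The sequence ends either with a link to $q$, in which case $h\in B$, or at a terminal index below $q$, in which case $h\notin B$.

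Suppose that $h\ge r$ and that the sequence ends at a terminal $g$. The nonempty set $A_g$ is restricted at a stage above $g$. As it contains $T$, it is also restricted at stage $r\le g$. This contradicts reducibility, so $h\in B$.

Suppose instead that $h<r$, and let $g$ be the last index of the sequence below $r$. If $g$ were not terminal, we would have $\min A_g\ge r$. Then $A_g$ would be restricted at stage $r>g$, which would make $g$ terminal. So $g$ is terminal and $h\notin B$. This proves (∗).

By Proposition 1(ii), the log conditional probability of $x_B$ given the later blocks is $\sum_{h\in B}(\eta_h-\psi_h)$. It is a function of $x_{B\cup A_b}$. If $T\subseteq B\cup A_b$ meets $B$, then $\min T\in B$, and the $T$-component of this function is

$$c_T=\theta_T-\sum_{h\in B,\ h<\min T}[\psi_h]_T .\tag{A·3}$$

For restricted $T$, equation (4·3) and (∗) give $c_T=0$.

Let $\mathcal F_B$ be the family of free sets with least element in $B$. If $T\in\mathcal F_B$ and $q=\min T$, then all pairs $\{q,j\}\subseteq T$ are free. Hence $T\subseteq\{q\}\cup A_q\subseteq B\cup A_b$.

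In (A·3), the difference $c_T-\theta_T$ depends only on free parameters with a smaller least element. Taken over all blocks, the map from the free $\theta_T$ to the free $c_T$ is therefore a triangular bijection of $\mathbb R^d$. Thus $M=N$ consists exactly of the distributions (4·1) with the families $\mathcal F_B$.

These families contain the required singletons. To check closure under subsets, let $T\in\mathcal F_B$ and $q=\min T$, and let $T'\subseteq T$ meet $B$. Then $\min T'\in B$. If $T'$ were restricted at stage $r$, then $r>q$ because $T$ is free. Hence $T'\subseteq A_q$ with $q\in B$ and $q<r$, contrary to (∗). So $M$ is a path model.

*Systems of pairs.* Let $T$ meet $B$, and suppose that all its pairs meeting $B$ belong to $\mathcal F_B$. Then $T\subseteq B\cup A_b$ and $\min T\in B$. If $T$ were restricted, it would contain a pair from some $I_r$ with $r\le b$, and this pair would lie in $A_b$. The nonempty set $A_b$ would then be restricted at stage $r\le b$ and, since $b$ is terminal, at a stage above $b$. Reducibility excludes this. Hence $T\in\mathcal F_B$, and $M$ is a chain graph model. □

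### *Proof of Proposition 4*

(i) Suppose that $M$ is log linear. It is smooth, so $M=N$. Its defining linear space is the sum of the constants and its tangent space at the uniform distribution. By Proposition 1(iii), we have $\lambda_T^{(1)}=0$ throughout $N$ for every restricted $T$. For $S\in I_r$ it follows that $\lambda_S^{(1)}=\lambda_S^{(r)}$ throughout $N$. Proposition 2 gives the stated condition.

Conversely, the condition implies reducibility, so $M=N$. By Proposition 2, we have $\lambda_T^{(1)}=0$ on $M$ for every restricted $T$. By (3·1), the map from the free $\theta_T$ to the free $\lambda_T^{(1)}$ is a triangular bijection. Hence $M$ consists of all distributions whose restricted interactions vanish in the full table.

It remains to show that every set $T$ containing some $S\in I_r$ is restricted. This is immediate if $\min T\ge r$. If $h=\min T<r$, the condition gives a variable $j\in S\setminus A_h$. The pair $\{h,j\}$ is then listed at some stage not above $h$, and $T$ is restricted at that stage.

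(ii) The condition says that every set $\{h\}\cup A_h$ is free. It implies reducibility, so $M=N$. It also implies that each $T$ with $\min T=h$ and $T\subseteq\{h\}\cup A_h$ is free. All other $\theta_T$ vanish by Proposition 1(ii). Thus $M$ is the recursive model with parent sets $A_h$.

Conversely, let $M$ be recursive with parent sets $P_h\subseteq\{h+1,\dots,t\}$. It is smooth, so $M=N$, and part (a) of the lemma gives $A_h\subseteq P_h$. The tangent space of this recursive model at the uniform distribution contains $E_{\{h\}\cup A_h}$. By Proposition 1(iii), the set $\{h\}\cup A_h$ is free. □
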